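# Cooling Without the Cost Curve: A Causal Taut String Theorem for Smooth, Strongly Convex Costs and Short-Memory Loads

Claude

*Autonomous unpublished manuscript*

**Abstract.** When heat loads are known in advance, one load shifting schedule, the taut string, minimizes every convex energy cost. When loads are random, the optimal policy depends on the cost. We prove that this dependence is worth only a bounded amount of storage. We assume that the cost is time-invariant, smooth and strongly convex, that loads are bounded above and away from zero, and that each observation has a limited effect on future cumulative load. Loads may be nonstationary, dependent and partly forecast. Then one policy, defined without reference to the cost, does as well, up to an additive constant, as the optimal policy for the true cost with $c$ fewer units of storage. Neither constant depends on the horizon or the storage capacity. With unlimited storage, the total optimality gap is therefore bounded uniformly in the horizon. Examples show that the loss of storage cannot be removed, and that the theorem fails for arbitrary load processes and for arbitrary convex costs. The proof rests on a Hardy inequality for adapted processes.

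## I. Introduction

A refrigerated warehouse can store cold. Compressor work is a convex function $G$ of the heat removed per period, so a plant saves energy by cooling early and evenly. Shah et al. [1] model this practice, *load shifting*, as inventory control with convex ordering costs, no holding costs and no backlogs.

For known loads, their optimal algorithm never evaluates $G$. This is an instance of the taut string theorem [2]–[4]: among all paths with given endpoints between two walls, the shortest minimizes every convex cost of the slope. The property is useful because $G$ varies with the refrigerant and the operating point, and is computed from an idealized cycle.

Randomness destroys this property, since the optimal reserve against an uncertain load depends on $G'''$ [5]. Shah et al. propose two heuristics that still avoid $G$. One has a guarantee that grows linearly in the horizon $N$, and the other, a receding horizon rule, has none. We ask whether a single causal policy can be nearly optimal for all costs, and what is lost by using it.

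### A. Contributions

Our policy is the *causal taut string*: order today what you expect to order tomorrow, unless a temperature limit forbids it. The positive results concern bounded loads and time-invariant $C^3$ costs with $0<l\le G''\le L$.

1. Theorem 1 characterizes the optimal policy when $G'(0)=0$. It also shows that this policy minimizes the total expected downward drift of marginal cost.

2. Theorem 2 is the main result. For short-memory loads and any two costs with zero slope at the origin, optimizing the wrong cost is no worse than losing $c$ units of storage and paying a constant. Both constants are explicit and independent of the horizon and the capacity.

3. Theorem 3 applies this to the causal taut string, and allows $G'(0)>0$ when loads are bounded away from zero. With unlimited storage, the total gap is $O(1)$. With capacity $B$, the policy captures a fraction $1-c/B$ of the value of load shifting, up to a constant.

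4. Theorem 4 treats i.i.d. loads with $G'(0)=0$. The gap is $O(1+N/B^3)$, while the receding horizon rule loses $\Omega(\sqrt N)$ even with unlimited storage.

Section VI gives examples that mark the limits of these results.

## II. Refrigeration as a Taut String Problem

Number the periods $1,\dots,N$. Let $u_k\ge0$ be the heat removed in period $k$, which we call the order, and let $U_k=u_1+\dots+u_k$ with $U_0=0$.

In [1], the order is placed before the heat load $w_k\in[\mu_k-\Delta,\mu_k+\Delta]$ arrives. Covering every possible $w_k$ means that

$$U_k\ge D_k:=w_1+\dots+w_{k-1}+\mu_k+\Delta .$$

The lower wall $D_k$ is known when $u_k$ is chosen. With $D_0=0$, its $k$th increment lies in $[\mu_k-\Delta,\mu_k+\Delta]$.

Storage is unlimited in [1]. A minimum product temperature adds an upper wall, such as $C_k=D_k+B$. In either case, the task is to steer $U$ causally through a random tube:

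$$\min_u\ J_G(u):=\sum_{k=1}^N\mathbb E\,G(u_k)\qquad\text{subject to}\qquad D_k\le U_k\le C_k. \tag{1}$$

## III. Inventory System Model

Independent signals $\varepsilon_1,\dots,\varepsilon_N$, with arbitrary laws, are observed one per period. We write $\mathbb E_k$ and $\operatorname{Var}_k$ for conditioning on the first $k$ signals. A sequence is *adapted* if its $k$th term is a function of those signals.

**Assumption 1.** The cost $G:[0,\infty)\to[0,\infty)$ is strictly convex and increasing, with $G(0)=0$. On $[0,b]$ it is $C^3$ and satisfies $0<l\le G''\le L$. We put $\kappa=L/l$.

**Assumption 2.** The walls $D_k\le C_k$ are adapted, $D_0=0$, and the *loads* $d_k=D_k-D_{k-1}$ lie in $[0,b]$. The upper wall is either finite and nondecreasing, or identically $+\infty$.

For the last assumption, fix $j$ and replace $\varepsilon_j$ by an independent copy $\varepsilon_j'$. A tilde marks a quantity recomputed after this replacement. For $k\ge j$, let $\mathcal G_k=\sigma(\varepsilon_1,\dots,\varepsilon_k,\varepsilon_j')$.

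**Assumption 3 (short memory).** There are numbers $r_m\ge0$ with $\sum_{m\ge0}(m+1)r_m\le R$ that have the following property. For every $j$ there are $\mathcal G_i$-measurable variables $\rho_i\ge0$, $i\ge j$, such that

$$\max\{|D_k-\tilde D_k|,\,|C_k-\tilde C_k|\}\le\sum_{i=j}^k\rho_i\quad(k\ge j),\qquad \mathbb E[\rho_{j+m}^2\mid\mathcal G_j]\le r_m^2 .$$

The term in $C$ is omitted when storage is unlimited.

The assumption holds with $r_0=R$ whenever changing one signal moves each wall by at most $R$. Here are some examples, with $C=D+B$ or $C=\infty$.

- The model of [1] with independent heat loads has $R=2\Delta$, for any sequence of means.
- Loads $d_k=\mu_k+\sum_{m<k}\theta_m\varepsilon_{k-m}$ with $|\varepsilon_k|\le1$ have $R=2\sum_m|\theta_m|$. This covers stable ARMA models with bounded noise. Leading zero coefficients model advance forecasts.
- Let the load be a function of an observed Markov chain which, with probability $\beta$ per step, draws its next state independently of its current one. Taking $\rho_i=b$ while the two copies differ gives $r_m=b(1-\beta)^{m/2}$ and $R=4b/\beta^2$.
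- If rooms with unlimited storage share one suction pressure, then $D$ is the maximum of their suitably scaled walls. If one signal moves each of these walls by at most $R$, it moves $D$ by at most $R$, however many rooms there are.

A *policy* is an adapted sequence $u\ge0$ that satisfies the constraints in (1) almost surely. The *myopic* policy is $u=d$.

Let $J_G^*(c)$ be the optimal cost when $C$ is replaced by $C-c$, with value $+\infty$ if that problem is infeasible, and let $J_G^*=J_G^*(0)$. With unlimited storage, $J_G^*(c)=J_G^*$.

We write $\langle x,x'\rangle=\sum_{k=1}^N\mathbb E\,x_kx'_k$, and $\|x\|$ for the associated norm. If $e$ is adapted and integrable with $e_0=0$, and $\zeta$ is adapted and bounded with $\zeta_{N+1}=0$, then summation by parts gives

$$\sum_{k=1}^N\mathbb E\,\zeta_k(e_k-e_{k-1})=\sum_{k=1}^N\mathbb E\,e_k(\zeta_k-\mathbb E_k\zeta_{k+1}). \tag{2}$$

We first treat costs with $G'(0)=0$. For a general cost, this amounts to crediting the final buffer $U_N-D_N$ at the rate $G'(0)$. Theorem 3 removes the credit.

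## IV. Inventory Systems with Known Costs

### A. Literature Review

Modigliani and Hohn [2] solved deterministic production planning with convex costs. Dantzig [3] and Veinott [4] developed the string solution and its independence of the cost.

With random loads, (1) is a form of the consumption problem under a borrowing constraint. Its first-order conditions are classical [6], [7], and (3) below is their two-wall version. Part (iii) of Theorem 1 is a stochastic counterpart of estimates for obstacle problems that go back to Brezis and Stampacchia [8].

### B. Optimal Load Shifting

For a policy with orders in $[0,b]$, define its marginal costs and their downward drifts by

$$\lambda_k=G'(u_k),\qquad\lambda_{N+1}=0,\qquad\alpha_k=\lambda_k-\mathbb E_k\lambda_{k+1}.$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, with $G'(0)=0$. There is a unique optimal policy $u^G$. It is the only policy with orders in $[0,b]$ for which*

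$$\alpha_k>0\ \Rightarrow\ U_k=D_k,\qquad\alpha_k<0\ \Rightarrow\ U_k=C_k. \tag{3}$$

*For this policy, put $A^\pm=\sum_k\mathbb E\,\alpha_k^\pm$ and $Q=\sum_{k=1}^N\mathbb E\operatorname{Var}_k(\lambda_{k+1})$. Then:*

*(i) $A^+\le Lb+A^-$, and $cA^-\le J_G^*(c)-J_G^*$ for every $c\ge0$;*

*(ii) $Q\le2LbA^+$;*

*(iii) $A^+\le\sum_k\mathbb E(\alpha'_k)^+$ for the drifts $\alpha'$ of any policy $u'$ with orders in $[0,b]$.*

*Proof.* Extend $G|_{[0,b]}$ to a $C^2$ function $\hat G$ on $\mathbb R$ that is quadratic on each side of $[0,b]$. The *relaxed problem* minimizes $J_{\hat G}$ over adapted square-integrable $U$ with $D\le U\le C$, allowing orders of either sign.

The objective is continuous and strongly convex. The feasible set is closed and convex, and contains $D$. Hence there is a unique minimizer. With $\lambda=\hat G'(u)$, identity (2) shows that it is characterized by

$$\langle\lambda,u'-u\rangle=\langle\alpha,U'-U\rangle\ge0\quad\text{for all feasible }U'. \tag{4}$$

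Clearly (3) implies (4). For the converse, take $U'_k=D_k$ where $\alpha_k>0$, and $U'_k=\min\{C_k,U_k+1\}$ elsewhere.

Next, (3) forces $u_k\in[0,b]$, by backward induction.

- If $\alpha_k\le0$, then $\lambda_k\le\mathbb E_k\lambda_{k+1}\le G'(b)$. Otherwise $U_k=D_k$, so $u_k\le d_k\le b$.
- If $\alpha_k\ge0$, then $\lambda_k\ge0$. Otherwise $U_k=C_k\ge U_{k-1}$.

So the minimizer is a policy. For any policy $u'$ of finite cost, convexity gives

$$J_G(u')-J_G(u)\ge\langle\alpha,U'-U\rangle\ge0, \tag{5}$$

and the first inequality is strict unless $u'=u$.

For (i), note that $A^+-A^-=\mathbb E\lambda_1\le Lb$. If $U'\le C-c$, the middle term of (5) is at least $cA^-$.

For (ii), use $\lambda_{N+1}=0$ and $0\le\lambda\le Lb$:

$$Q\le\sum_k\mathbb E\big[\lambda_k^2-(\mathbb E_k\lambda_{k+1})^2\big]=\sum_k\mathbb E\,\alpha_k(\lambda_k+\mathbb E_k\lambda_{k+1})\le2LbA^+.$$

For (iii), let $S_k=\{U_k<U'_k\}\cup\{\alpha_k>0\}$ and $S_0=\emptyset$. On $S_k$ we have $U_k\le U'_k$ and $\alpha_k\ge0$. Off $S_k$, both inequalities are reversed. Thus $u_k\le u'_k$ when a path enters $S$, and $u_k\ge u'_k$ when it leaves. By (2),

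$$A^+-\sum_k\mathbb E\,\alpha'_k\mathbf 1_{S_k}=\sum_k\mathbb E(\lambda_k-\lambda'_k)(\mathbf 1_{S_k}-\mathbf 1_{S_{k-1}})\le0.\qquad\blacksquare$$

With unlimited storage, $A^-=0$ and marginal cost is a supermartingale. This is the stochastic form of the non-increasing trajectories in [1].

The *causal taut string* $u^{\rm ts}$ is the optimal policy for $G(u)=u^2/2$. For this cost, (3) reads

$$u_k=\operatorname{median}\{D_k-U_{k-1},\ \mathbb E_ku_{k+1},\ C_k-U_{k-1}\},\qquad u_{N+1}=0. \tag{6}$$

When the signals are the loads themselves and $C=D+B$, Algorithm 1 solves (6). By induction, each $m_k$ is continuous and non-increasing, so the algorithm is well defined.

> **Algorithm 1.** Causal taut string for independent loads, $B\le\infty$.
>
> 1. Set $m_N\equiv0$.
> 2. For $k=N,\dots,1$:
>    - Let $Y_k(z)\in[0,B]$ solve $y-m_k(y)=z$. If there is no solution, take the endpoint at which the two sides are closest.
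>    - Set $\pi_k(z)=Y_k(z)-z$ and $m_{k-1}(y)=\mathbb E\,\pi_k(y-d_k)$.
> 3. In period $k$, order $\pi_k(U_{k-1}-D_k)$.

## V. Inventory Systems with Unknown Costs

### A. Literature Review

The closest guarantees for cost-free policies come from [1] and from energy harvesting. The bound in [1] contains the sum of the load variances. The fixed-fraction policy of Shaviv and Özgür [9] is within a constant factor for general concave utilities [10]. Srivastava and Koksal [11] obtain a per-period loss of order $(\log B)^2/B^2$ against the infinite-battery optimum.

For Brownian loads, taut string energies and causal strategies for the quadratic cost are studied in [12], [13]. In a tube of width $B$, these energies have order $B^{-2}$ per unit time [12].

We compare a policy directly with the causal optimum. A comparison with the hindsight optimum could not give our result, as Section VI-C shows. The general strategy of bounding losses through errors in first-order conditions appears in Santos [14], for discounted problems. Here there is no discounting, and a Hardy inequality supplies the uniformity in $N$.

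### B. Cost Invariance

**Theorem 2.** *Let $G$ and $H$ satisfy Assumption 1 with $G'(0)=H'(0)=0$, and let Assumptions 2 and 3 hold. Put*

$$p=\max_{[0,b]}\left|\frac{G'''}{G''}-\frac{H'''}{H''}\right|,\qquad c=2\kappa^6p^2R^2b\,(1+\kappa pb). \tag{7}$$

*With $A^+$ computed for $u^G$,*

$$J_G(u^H)-J_G^*\le cA^+,\qquad\|u^H-u^G\|^2\le\frac{2cA^+}{l}. \tag{8}$$

*Consequently,*

$$J_G(u^H)\le J_G^*(c)+cLb. \tag{9}$$

*Proof.* See Appendix C. $\blacksquare$

With unlimited storage, $A^+\le Lb$. The expected squared differences between the two policies' orders then sum to at most $2\kappa bc$ over the whole horizon.

The proof has the following outline. Changing the cost disturbs (3) by an amount proportional to $\operatorname{Var}_k(\lambda_{k+1})$. We split this variance into two standard deviations. Theorem 1(ii) controls one of them. The other is small unless contact with a wall is imminent, and in that case the optimal path has little freedom to move.

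### C. An Effective Cost-Free Policy

For the rest of this section, $c$ is given by (7) with $p=\max_{[0,b]}|G'''|/G''$.

**Theorem 3.** *Let Assumptions 1–3 hold. Suppose that $G'(0)=0$, or that all loads are at least $a>0$. Put*

$$K=cLb+512\,G'(0)R^2b^2/a^3,$$

*where the second term is zero if $G'(0)=0$. Then $J_G(u^{\rm ts})\le J_G^*(c)+K$. In particular, with unlimited storage,*

$$J_G(u^{\rm ts})-J_G^*\le K .$$

*If $C_k-D_k\ge B>c$ for all $k$, then*

$$J_G(d)-J_G(u^{\rm ts})\ge\Big(1-\frac cB\Big)\big(J_G(d)-J_G^*\big)-K .$$

*Proof.* See Appendix D. $\blacksquare$

The quantity $J_G(d)-J_G^*$ is the value of load shifting studied in [1]. In that model, with independent heat loads and Assumption 1, the theorem applies with $a=\min_k\mu_k-\Delta$, $b=\max_k\mu_k+\Delta$ and $R=2\Delta$. It replaces a guarantee that is linear in $N$ by a constant.

The *receding horizon* policy $u^{\rm rh}$ of [1] replaces future loads by their means, solves the deterministic problem, and places the first order. It does not share this guarantee.

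**Theorem 4.** *Let Assumption 1 hold with $G'(0)=0$. Let $d_1\in[0,b]$ be constant, let $d_2,\dots,d_N$ be i.i.d. in $[0,b]$, and take $\varepsilon_k=d_k$ and $R=b$.*

*(a) If $C=D+B$ with $B\ge4b$, then*

$$J_G(u^{\rm ts})-J_G^*\le cLb\,\big(13+768\,Nb^3/B^3\big).$$

*(b) If storage is unlimited and the loads have positive variance, then $J_G(u^{\rm rh})-J_G^*=\Omega(\sqrt N)$.*

*Proof.* See Appendix E. $\blacksquare$

## VI. Examples

The first two examples use $G(u)=u^2$ and $H(u)=u^2+u^3$. Both have second derivative at least $2$. So for $F\in\{G,H\}$, inequality (5) sharpens to $J_F(u)-J_F^*\ge\|u-u^F\|^2$. Hence every policy has gap at least $\frac14\|u^G-u^H\|^2$ for one of the two costs.

Let $X$ equal $4$ or $6$ with equal probability. The equation $F'(2+y)=\mathbb EF'(X-y)$ has solutions $y_G=3/2$ and $y_H=36/23$, which differ by $3/46$.

### A. The Loss of Storage Is Necessary

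Fix an integer $B\ge3$ and let $C=D+B$. Repeat the following cycle $n$ times: $B$ loads equal to $0$, then $B$ loads equal to $10$, then a load of $2$, and then an independent copy of $X$. Each copy is observed when it arrives, so $b=10$ and $R=2$.

By (3), the optimal orders in the four phases are $1$, $9$, $2+y_F$ and $X-y_F$. Every policy therefore has gap at least $\frac n2(3/46)^2>n/500$ for one of the costs.

If capacity falls by $c'\le1$, replace $1$ and $9$ by $1-c'/B$ and $9+c'/B$. This adds at most $320c'$ per cycle. Thus every policy satisfies

$$J_F(u)\ge J_F^*(10^{-6})+n/1000\quad\text{for some }F\in\{G,H\}.$$

So the storage loss in (9) cannot tend to zero as $B$ grows, whichever cost-free policy is used.

### B. Arbitrary Load Processes

Let storage be unlimited and $N$ even. The first $N/2$ loads equal $2$. The remaining loads all equal one copy of $X$, revealed in period $N/2+1$.

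By (3), the optimal orders are $2+y_F$ in the first half and $X-y_F$ in the second. Every policy has gap at least $\frac N4(3/46)^2>N/1000$ for one of the costs. So Assumption 3 cannot simply be dropped.

### C. Arbitrary Convex Costs

Let storage be unlimited and $m$ even. Use $m$ blocks of $2m^2$ periods, so that $N=2m^3$. In block $i$, put $\theta_i=3-i/m$.

In each of the first $m^2$ periods of the block, the load is $\theta_i-1$ and an independent fair sign is observed. Let $Z_i$ be the sum of these signs, divided by $m$ and clipped to $[-1,1]$. The remaining loads of the block equal $\theta_i+1+Z_i/m$. Loads lie in $[1,5]$, and $R=2$.

Let $\bar u$ be the noncausal schedule that orders the block average $\theta_i+Z_i/(2m)$ throughout block $i$. It is feasible and non-increasing, and it meets $D$ at the end of each block. Summation by parts gives $\sum_k\bar u_k(u_k-\bar u_k)\ge0$ for every feasible $u$.

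Let $F(u)=\int_0^5(u-\theta)^+d\theta$, which equals $u^2/2$ on $[0,5]$. Every policy satisfies

$$J_F(u)-J_F(\bar u)\ge\tfrac12\|\min(u,5)-\bar u\|^2\ge\tfrac12\sum_k\mathbb E\operatorname{Var}_k(\bar u_k)=\Omega(N^{1/3}). \tag{10}$$

For the last step, the central limit theorem shows that $\mathbb E\operatorname{Var}_k(Z_i)$ is bounded away from zero during the first $m^2/2$ periods of block $i$. Each block thus contributes a constant.

For the cost $(u-\theta)^+$, every feasible schedule pays at least $\max_k(D_k-\theta k)^+$. The causal policy $u_k=\max\{\theta,D_k-U_{k-1}\}$ pays exactly this amount, so the causal optimum is at most the cost of $\bar u$. By (10), every policy has gap $\Omega(N^{1/3})$ for some $\theta\in[0,5]$.

Inequality (10) also shows that, for a quadratic cost, the causal optimum can exceed the hindsight optimum by $\Omega(N^{1/3})$ under the assumptions of Theorem 2.

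## VII. Conclusion

The independence of the taut string from the cost survives uncertainty in a quantitative form. For smooth, strongly convex costs and short-memory loads that are bounded above and away from zero, ignoring the cost curve loses at most a fixed amount of storage and a constant.

The result has two limitations. The policy still requires the law of the loads, and solving (6) can be expensive when the forecast state is large. Also, the cost must be the same in every period. Under time-varying electricity prices, even the deterministic optimum depends on $G$.

## Appendix

In Appendices A and B, fix a cost as in Theorem 1 and its optimal policy. Say that there is *contact* at time $k$ if $U_k\in\{D_k,C_k\}$. Let $f(x)=x/(1+x)$, and define weights in $[0,1]$ by

$$s_k=0\quad(k>N),\qquad s_k=\begin{cases}1&\text{on contact at }k,\\ f(\mathbb E_ks_{k+1})&\text{otherwise.}\end{cases}$$

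In a deterministic system, $1/s_k$ counts the periods up to and including the next contact.

### A. A Hardy Inequality

The following lemma adapts the classical Riccati proof of Hardy's inequality [15] to a random contact set.

**Lemma 5.** *Let $e$ be adapted and square-integrable, with $e_0=0$ and $e_k=0$ on contact at $k$. Put $v_k=e_k-e_{k-1}$. Then for every $m\ge0$,*

$$\big\|(s_{k+m}e_{k-1})_k\big\|\le(m+2)\|v\|.$$

*Proof.* With $h=\mathbb E_ks_{k+1}$, we have

$$v_k^2+he_k^2-s_ke_{k-1}^2=(1+h)(v_k+s_ke_{k-1})^2 .$$

Off contact, this follows by completing the square. On contact, both sides vanish.

Take expectations and sum over $k$. The second and third terms on the left telescope to zero, so $\|(v_k+s_ke_{k-1})_k\|\le\|v\|$. The triangle inequality gives the case $m=0$.

For general $m$ and $k+m\le N$, write $e_{k-1}=e_{k+m-1}-v_k-\dots-v_{k+m-1}$ and use $s\le1$. $\blacksquare$

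### B. Sensitivity of the Marginal Cost

The same weights control the effect of one signal. The device of resampling a signal is borrowed from [16], [17].

**Lemma 6.** *Under Assumption 3, for every $j$,*

$$|\lambda_j-\tilde\lambda_j|\le L\sum_{m\ge0}r_m\,\mathbb E\big[(s_{j+m}+\tilde s_{j+m})^2\mid\mathcal G_j\big]^{1/2}, \tag{11}$$

$$\operatorname{Var}_{j-1}(\lambda_j)^{1/2}\le\sqrt2\,L\sum_{m\ge0}r_m\big(\mathbb E_{j-1}s_{j+m}^2\big)^{1/2}. \tag{12}$$

*Proof.* By independence, for $k\ge j$ the conditional expectations defining $\alpha_k$, $s_k$ and their resampled versions can all be taken given $\mathcal G_k$. Put

$$\delta_k=\frac{\lambda_k-\tilde\lambda_k}{L},\qquad\sigma_k=s_k+\tilde s_k,$$

$$g_k=\tilde U_k-U_k+\sum_{i=j}^k\rho_i,\qquad T_k=\sum_{i=k}^N\mathbb E[\sigma_i\rho_i\mid\mathcal G_k].$$

We claim that

$$\delta_k\le\sigma_kg_{k-1}^++T_k\qquad(j\le k\le N+1). \tag{13}$$

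Both sides vanish at $N+1$. Assume the claim at $k+1$, and put $x=g_{k-1}^++\rho_k$ and $T'=\mathbb E[T_{k+1}\mid\mathcal G_k]$. We must show that $\delta_k\le\sigma_kx+T'$.

We may assume that $\delta_k>0$. Since $G''\le L$, we have $u_k-\tilde u_k\ge\delta_k$, and hence $g_k\le x-\delta_k$.

Suppose first that $U_k=D_k$ or $\tilde U_k=\tilde C_k$. Then $\sigma_k\ge1$, and Assumption 3 gives $g_k\ge0$. So $\delta_k\le x\le\sigma_kx$.

Otherwise (3) gives $\alpha_k\le0\le\tilde\alpha_k$. With $h=\mathbb E[\sigma_{k+1}\mid\mathcal G_k]$,

$$\delta_k\le\mathbb E[\delta_{k+1}\mid\mathcal G_k]\le hg_k^++T'.$$

If $g_k\le0$, we are done. If $g_k>0$, then $(1+h)\delta_k\le hx+T'$, so $\delta_k\le f(h)x+T'$. The function $f$ is subadditive, and $s_k\ge f(\mathbb E_ks_{k+1})$ holds in both copies. Therefore $f(h)\le\sigma_k$, which proves (13).

Since $g_{j-1}=0$, we get $\delta_j\le T_j$. Exchanging the two copies gives $|\delta_j|\le T_j$, and the conditional Cauchy–Schwarz inequality gives (11).

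Finally, $\operatorname{Var}_{j-1}(\lambda_j)=\frac12\mathbb E_{j-1}(\lambda_j-\tilde\lambda_j)^2$. Given the first $j-1$ signals, $s$ and $\tilde s$ have the same law. So (12) follows from (11) by Minkowski's inequality. $\blacksquare$

**Lemma 7.** *Let Assumption 3 hold, and let $e,v$ be as in Lemma 5. If $\psi$ is $C^2$ on $[0,G'(b)]$, with $\psi(0)=0$ and $|\psi''|\le M$, then*

$$|\langle\psi(\lambda),v\rangle|\le\sqrt2\,MLR\sqrt Q\,\|v\|.$$

*Proof.* By (2),

$$\langle\psi(\lambda),v\rangle=\sum_k\mathbb E\,e_k\big(\psi(\lambda_k)-\mathbb E_k\psi(\lambda_{k+1})\big).$$

Where $e_k\ne0$ there is no contact, so $\lambda_k=\mathbb E_k\lambda_{k+1}$. Taylor's theorem and the Cauchy–Schwarz inequality bound the absolute value of the sum by

$$\frac M2\sum_k\mathbb E\,|e_k|\operatorname{Var}_k(\lambda_{k+1})\le\frac M2\sqrt Q\,\Big\|\big(e_{j-1}\operatorname{Var}_{j-1}(\lambda_j)^{1/2}\big)_j\Big\|.$$

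Since $e$ is adapted, (12) and Lemma 5 bound the last norm by

$$\sqrt2L\sum_mr_m\big\|(e_{j-1}s_{j+m})_j\big\|\le\sqrt2L\sum_m(m+2)r_m\|v\|\le2\sqrt2LR\|v\|.\qquad\blacksquare$$

### C. Proof of Theorem 2

For $t\in[0,1]$, let $G_t=(1-t)G+tH$. This cost satisfies the hypotheses of Theorem 1. Write $u^t,\lambda^t,A_t^+,Q_t$ for the associated quantities, so that $A_0^+=A^+$.

Put $\varphi=H'-G'$ and $\psi_t=\varphi\circ(G_t')^{-1}$. Then $\psi_t(0)=0$ and

$$\psi_t''\circ G_t'=\frac{H'''G''-H''G'''}{(G_t'')^3}.$$

The numerator is at most $pG''H''$ in absolute value, and $G_t''\ge\min(G'',H'')$. Hence $|\psi_t''|\le M:=pL/l^2$.

*Step 1: a uniform bound on $Q_t$.* The function $\chi=G_t'\circ(G')^{-1}=\mathrm{id}+t\psi_0$ satisfies $\chi(0)=0$, $0\le\chi'\le\kappa$ and $|\chi''|\le M$. Under the cost $G_t$, the policy $u^0$ therefore has drifts

$$\chi(\lambda^0_k)-\mathbb E_k\chi(\lambda^0_{k+1})\le\kappa\big(\lambda^0_k-\mathbb E_k\lambda^0_{k+1}\big)^++\frac M2\operatorname{Var}_k(\lambda^0_{k+1}).$$

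Parts (iii) and (ii) of Theorem 1 give

$$A_t^+\le\kappa A^++\frac M2Q_0\le\kappa(1+\kappa pb)A^+ .$$

Apply (ii) again and use $ML=p\kappa^2$ to obtain

$$2M^2L^2R^2Q_t\le4p^2\kappa^5R^2Lb(1+\kappa pb)A^+=2lcA^+=:\eta^2. \tag{14}$$

*Step 2: differentiating the optimal policy.* Let $w=u^{t+h}-u^t$. By (4),

$$\langle G_t'(u^t),w\rangle\ge0\ge\langle G_{t+h}'(u^{t+h}),w\rangle .$$

Since $G_{t+h}'=G_t'+h\varphi$, strong convexity gives

$$l\|w\|^2\le\langle G_{t+h}'(u^{t+h})-G_{t+h}'(u^t),w\rangle\le-h\langle\varphi(u^t),w\rangle. \tag{15}$$

So $t\mapsto u^t$ is a Lipschitz curve in a Hilbert space. Such a curve is differentiable almost everywhere and is the integral of its derivative [18].

Fix a point of differentiability $t\in(0,1)$. Let $v$ be the derivative, and put $e_k=v_1+\dots+v_k$.

On $\{U_k^t=D_k\}$, the difference $U_k^{t+h}-U_k^t$ is nonnegative for both signs of $h$. Hence $e_k=0$ there. The same argument applies at the upper wall. Thus $e$ vanishes on the contact set of $u^t$.

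Since $\varphi(u^t)=\psi_t(\lambda^t)$, Lemma 7 and (14) give $|\langle\varphi(u^t),v\rangle|\le\eta\|v\|$. Dividing (15) by $h^2$ and letting $h\to0$ gives $l\|v\|^2\le|\langle\varphi(u^t),v\rangle|$. Therefore

$$\|v\|\le\eta/l,\qquad|\langle\varphi(u^t),v\rangle|\le\eta^2/l. \tag{16}$$

*Step 3: integration.* The first bound in (16) yields $\|u^H-u^G\|^2\le\eta^2/l^2=2cA^+/l$.

By (2) and (3), $\langle G_t'(u^t),v\rangle=0$. The Lipschitz function $t\mapsto J_G(u^t)$ therefore satisfies, almost everywhere,

$$\frac d{dt}J_G(u^t)=\langle G'(u^t),v\rangle=-t\langle\varphi(u^t),v\rangle\le t\eta^2/l .$$

Integrating gives $J_G(u^H)-J_G^*\le\eta^2/(2l)=cA^+$. This proves (8), and Theorem 1(i) gives (9). $\blacksquare$

### D. Proof of Theorem 3

Let $G_\circ(u)=G(u)-G'(0)u$. Every policy satisfies

$$J_G(u)=J_{G_\circ}(u)+G'(0)\,\mathbb ED_N+G'(0)\,\mathbb E(U_N-D_N). \tag{17}$$

The last term is nonnegative, and it vanishes for the myopic policy.

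Theorem 2, applied to $G_\circ$ and $H(u)=lu^2/2$, gives $J_{G_\circ}(u^{\rm ts})\le J^*_{G_\circ}(c)+cLb$.

If $C-D\ge B$, the myopic policy remains feasible when $C$ is lowered by $B$. So Theorem 1(i) gives $BA^-\le J_{G_\circ}(d)-J_{G_\circ}^*$, and (8) gives

$$J_{G_\circ}(u^{\rm ts})-J_{G_\circ}^*\le cLb+\frac cB\big(J_{G_\circ}(d)-J_{G_\circ}^*\big).$$

By (17), all the claims follow once we show that, when $d_k\ge a$,

$$\mathbb E(U_N^{\rm ts}-D_N)\le512R^2b^2/a^3. \tag{18}$$

*Reduction to unlimited storage.* Let $u=u^{\rm ts}$, and let $u^\infty$ be the causal taut string without an upper wall. Put $e=(U-U^\infty)^+$, with increments $v$. Then $U-e$ and $U^\infty+e$ are feasible for the respective problems, so (4) gives $\langle u-u^\infty,v\rangle\le0$. Pointwise, $(u_k-u_k^\infty)v_k\ge v_k^2$. Hence $U\le U^\infty$, and we may assume that $C=\infty$.

*Martingale increments.* Put $y_k=U_k-D_k$. Suppose that $y_{j-1}>0$, and let $n=\lceil y_{j-1}/b\rceil-1$. Neither the original nor the resampled system has contact at times $j,\dots,j+n-1$.

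Since $f(1/i)=1/(i+1)$, both weights at time $j+m$ are at most $1/(n-m+1)$ for $m\le n$. They are therefore at most $(m+1)/(n+1)$ for all $m\ge0$. Now (11), with $L=1$, gives

$$|u_j-\mathbb E_{j-1}u_j|\le2Rb/y_{j-1}.$$

For $z>0$, define the martingale

$$M_k=\sum_{j\le k}\mathbf 1\{y_{j-1}\ge z+\tfrac a2(N-j+1)\}\,(u_j-\mathbb E_{j-1}u_j).$$

Its increments are bounded by constants whose squares sum to at most

$$\sum_{i\ge1}\frac{4R^2b^2}{(z+ai/2)^2}\le\frac{8R^2b^2}{az}=:W .$$

*The tail bound.* Suppose that $y_N>z$. Let $\tau$ be the last time with $u_\tau>a/2$, which exists because $U_N\ge Na$. For $k\ge\tau$,

$$y_k\ge z+\tfrac a2(N-k)>0 .$$

So $\alpha_k=0$ for all $k\ge\tau$. It follows that $u_N=0$ and $M_N-M_\tau=u_N-u_\tau<-a/2$. In particular, $\max_k|M_k|>a/4$.

The maximal Azuma–Hoeffding inequality [19] states that $\mathbb P(\max_k|M_k|\ge x)\le2e^{-x^2/(2W)}$. Hence

$$\mathbb P(y_N>z)\le2\exp\Big(-\frac{a^3z}{256R^2b^2}\Big).$$

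Integrating over $z$ gives (18). If $R=0$, then $M\equiv0$ and $y_N=0$. $\blacksquare$

### E. Proof of Theorem 4

Let $\mu=\mathbb Ed_2$, $\xi_k=d_k-\mu$ and $y_k=U_k-D_k$. Put $J_0=NG(\mu)+G'(\mu)\xi_1$. For every feasible point of the relaxed problem, Taylor's theorem gives

$$\frac l2\|u-\mu\|^2\le J_{\hat G}(u)-J_0\le Lb\,\mathbb Ey_N+\frac L2\|u-\mu\|^2. \tag{19}$$

Let $V(B)$ be the optimal cost at capacity $B$. We first show that, for $B\ge2b$,

$$0\le V(B)-J_0\le12LbB+96Lb^4N/B^2. \tag{20}$$

The lower bound follows from (19). For the upper bound, define

$$\Phi(y)=-12b^2\log\frac{4y(B-y)}{B^2},\qquad\Psi(z)=\min_{0<y<B}\big\{\Phi(y)+\tfrac12(y-z)^2\big\}\ge0 .$$

Let $Y(z)$ be the minimizer, and put $v(z)=Y(z)-z$. Then $v=-\Psi'=-\Phi'(Y)$ and $\Psi''=\Phi''(Y)/(1+\Phi''(Y))$. Direct calculation gives $\Phi''\le(\Phi')^2/(8b^2)+96b^2/B^2$, so

$$0\le\Psi''\le\min\Big\{1,\ \frac{v^2}{8b^2}+\frac{96b^2}{B^2}\Big\}.$$

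Set $z_k=y_{k-1}-\xi_k$, $v_k=v(z_k)$ and $u_k=\mu+v_k$. Then $y_k=Y(z_k)\in(0,B)$. This is feasible for the relaxed problem, whose value is $V(B)$.

Let $S\le1$ be the maximum of $\Psi''$ between $y_{k-1}$ and $z_k$. On that segment, $|v|\le|v_k|+bS$. Hence $S\le v_k^2/(4b^2)+S/4+96b^2/B^2$, that is,

$$S\le\frac{v_k^2}{3b^2}+\frac{128b^2}{B^2}.$$

Since $\Psi(y_k)\le\Phi(y_k)$, Taylor's theorem now gives

$$\Psi(y_k)+\frac{v_k^2}2\le\Psi(z_k)\le\Psi(y_{k-1})-\Psi'(y_{k-1})\xi_k+\frac{v_k^2}6+\frac{64b^4}{B^2}.$$

For $k=1$, use instead $\Psi(z_1)\le\Phi(b)+2b^2\le7bB$. Taking expectations and summing gives $\|u-\mu\|^2\le21bB+192b^4N/B^2$. With (19), this proves (20).

*Part (a).* Theorem 1(i) and (20) give

$$\frac B2A^-\le V(B/2)-V(B)\le6LbB+384Lb^4N/B^2 .$$

Hence $A^+\le13Lb+768Lb^4N/B^3$, and (8) gives the claim.

*Part (b).* Taking $B=2bN^{1/3}$ in (20) shows that $J_G^*-J_0=O(N^{1/3})$.

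Put $n_k=N-k+1$ and $q_k=(\xi_k-y_{k-1})^+$. The receding horizon order is

$$u_k=\Big(\mu+\max_{1\le i\le n_k}\frac{\xi_k-y_{k-1}}i\Big)^+\in[0,b].$$

By induction, $y_{k-1}-\xi_k\le k\mu$ for $k\le N/2$, so the outer positive part is inactive at these times. Therefore

$$\frac{y_k}{n_{k+1}}=\frac{y_{k-1}}{n_k}+\frac{q_k-\xi_k}{n_k}\qquad(k\le N/2).$$

Summing and using $y\ge0$ gives

$$\sum_{k\le N/2}\frac{q_k}{n_k}\ge\Big(\sum_{k\le N/2}\frac{\xi_k}{n_k}\Big)^+.$$

By the Lindeberg central limit theorem, the right side has expectation $\Omega(N^{-1/2})$. Since $n_k\ge N/2$ and $q_k\le b$, the expected number of times $k\le N/2$ with $q_k>0$ is $\Omega(\sqrt N)$.

At each such time $y_k=0$, so $\mathbb E_k(u_{k+1}-\mu)^2\ge\mathbb E(\xi_2^+)^2>0$. By (19), $J_G(u^{\rm rh})-J_0=\Omega(\sqrt N)$. Subtracting $J_G^*-J_0=O(N^{1/3})$ completes the proof. $\blacksquare$
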